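# Minimax Rates for Outcome-Free Weighting of Nonprobability Survey Samples with Deep Compositional Sampling Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonprobability sample is usually released with one column of weights, computed without the study variables and then applied to all of them. We study the best possible accuracy of such weights when the logit sampling score is a composition of Hölder functions of any fixed depth. Outcomes are bounded but otherwise arbitrary, both sampling fractions are bounded away from zero, and the reference sample is a Poisson sample with recorded overlap. Each node of layer $l$ has $t_l$ inputs and smoothness $\gamma_l\ge1$, with $\gamma_l>t_l/2$. Any single mean of a population of size $N$ can then be estimated at rate $N^{-1/2}$.

For classes of sufficient width and radius, we show that weights attain this rate if every $\gamma_l$ exceeds half the number of covariates that can reach a node of layer $l$. If some $\gamma_l$ is smaller than that, all weights lose a power of $N$. We give upper and lower bounds whose exponents couple two different layers. When all layers have $t\ge2$ inputs and smoothness $\gamma$, and $D\ge t^2$ covariates can reach the output, the minimax exponent for weights with bounded Kish design effect is

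$$\min\Big\{\frac12,\ \max\Big(\frac{\gamma}{D},\ \frac{2\gamma^2}{4\gamma^2+t\gamma+t}\Big)\Big\}.$$

The same exponent holds for unrestricted weights if also $D\ge2\gamma+t+t/\gamma$.

## Résumé

Nous étudions la précision optimale de poids calculés sans les variables d'intérêt, lorsque le logit du score d'échantillonnage est une composition de fonctions höldériennes. Les réponses sont bornées, les fractions de sondage sont minorées et l'échantillon de référence est poissonnien, avec un chevauchement connu. Sous des conditions de régularité, de largeur et de rayon, le seuil de convergence paramétrique dépend du nombre de covariables pouvant atteindre chaque couche. Pour des couches homogènes non univariées et des covariables assez nombreuses, nous obtenons l'exposant minimax des poids à effet de plan borné.

## 1 Introduction

A probability sample comes with a column of design weights. Under standard designs, this one column estimates the mean of any bounded variable at the parametric rate. Pseudo-weighting aims to give a nonprobability sample the same property, with the help of a reference survey (Elliott and Valliant, 2017). Weights computed without outcomes can be published once, and they give estimates that add up across variables. Rubin (2008) argues for the same separation of design from outcomes in observational studies.

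Earlier work follows three approaches. The first fits the sampling score in a space chosen in advance. Chen, Li and Wu (2020) obtained root-$N$ inference from a logistic model. Hirano, Imbens and Ridder (2003) and Chan, Yam and Zhang (2016) used growing linear sieves. Robins et al. (2008) and Newey and Robins (2018) reduced the smoothness that sieve methods need by removing own-observation bias.

The second approach restricts the outcome. Calibration (Deville and Särndal, 1992) and minimax balancing (Hirshberg, Maleki and Zubizarreta, 2019; Bruns-Smith and Feller, 2022) control the error over a specified class of regression functions.

The third approach learns the sampling score adaptively and then corrects each outcome separately. Seaman et al. (2025) developed debiased machine learning for the two-sample problem. Wang and Shah (2024) obtained root-$N$ estimates with a sparse logistic score and an arbitrary outcome regression. Gu et al. (2026) and Gu (2026) gave corrections for general learners, including neural networks. These methods do not produce one column of weights.

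Deep neural networks (DNNs) learn a composition of functions at a rate set by its hardest layer (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Dai et al. (2026) used this fact to weight nonprobability samples without assuming a correct outcome model. Their error bound for the mean equals the nonparametric rate for the sampling score. This leaves open whether better weights could remove the loss. Han and Ding (2026) raise the related question of whether the weighting properties of linear sieves extend to deep networks.

We address the first question in the model of Dai et al., for bounded outcomes and a Poisson reference sample with recorded overlap. We assume that each layer is at least Lipschitz and has smoothness greater than half its number of inputs. The lower bounds also require sufficient width and radius. There are three contributions.

First, we locate the root-$N$ threshold at every depth. For weights, the relevant dimension of a node is the number of covariates that can reach it, which can grow geometrically with depth.

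Second, we construct positive bounded weights whose rate exponent depends only on the smoothness and the number of inputs of the layers. They improve the bound of Dai et al. by a power of $N$ whenever all layers after the first have smoothness greater than one.

Third, we prove lower bounds that match under the explicit conditions of Theorem 3. For example, take three or more layers of bivariate functions of smoothness two, and at least seven covariates. The best weights have error $N^{-4/11}$ up to logarithms. The earlier bound is $N^{-1/3}$, and an outcome-specific estimator attains $N^{-1/2}$.

Several ingredients are borrowed. The lower bound uses second-moment calculations from nonparametric testing (Ingster and Suslina, 2003). It also uses a change-of-expectation argument in the spirit of Derumigny and Schmidt-Hieber (2023), and an analogue of local nondeterminism (Berman, 1973). That approximation error can be estimated more accurately than a function itself is familiar from adaptive confidence sets (Robins and van der Vaart, 2006).

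Section 2 describes the samples and the risk. Section 3 presents the estimators and theorems, Section 4 applies them to standard models, and Section 5 concludes. The Appendix contains the regularity conditions and proofs.

## 2 Basic set-up

### 2.1 Nonprobability sample and probability sample

The population has known size $N$. Unit $i$ has fixed values $x_i\in[0,1]^r$ and $y_i\in[-1,1]$, and the target is $\mu_y=N^{-1}\sum_iy_i$. No distribution is assumed for these values.

The indicators $R_i$ of the nonprobability sample $S_A$ are independent, with means $\pi_i^A$ satisfying
$$\operatorname{logit}\pi_i^A=g_0(x_i),\qquad g_0\in\mathcal H .$$
We observe $(x_i,y_i)$ on $S_A$. An independent Poisson sample $S_B$ supplies $x_i$ and its inclusion probabilities $\pi_i^B\ge c_B>0$. We know which units belong to both samples.

The class $\mathcal H$ is the composite Hölder class used by Dai et al. It consists of the functions
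$$g=h_q\circ\cdots\circ h_0,\qquad h_l:[a_l,b_l]^{d_l}\to[a_{l+1},b_{l+1}]^{d_{l+1}},$$
with $d_0=r$, $d_{q+1}=1$, $[a_0,b_0]=[0,1]$ and $|a_l|,|b_l|\le M$. Each coordinate of $h_l$ is called a *node*. It depends on at most $t_l$ of its arguments and has Hölder-$\gamma_l$ norm at most $M$. For integer $\gamma_l$, this means that the derivatives of order $\gamma_l-1$ are Lipschitz. The parameters of the class are fixed and known. The nodes and their wiring are unknown.

### 2.2 Outcome-free estimators for the finite population mean

An *outcome-free weighting estimator* has the form $\hat\mu_w=\sum_{i\in S_A}w_iy_i$, where the real numbers $w_i$ do not depend on $y$. The DIPW estimator of Dai et al. has this form. So does their doubly robust DDR estimator when its working model is a least squares linear regression. Calibration and nearest-neighbour mass imputation are further examples.

The minimax risk is
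$$\mathcal R_N=\inf_w\ \sup_{x,\,y,\,g_0\in\mathcal H}\{E(\hat\mu_w-\mu_y)^2\}^{1/2}.$$
The outcome is fixed before the samples are drawn, so the true inverse sampling scores have risk $O(N^{-1/2})$.

We call weights *stable* if $E\sum_{S_A}w_i^2\le C_0/N$ for all $x$ and $g_0$, where $C_0$ is a fixed, sufficiently large constant. This is the requirement of a bounded Kish design effect. Let $\mathcal R_N^{\rm st}\ge\mathcal R_N$ be the minimax risk over stable weights.

## 3 Methodology and asymptotic property

At most $D_l=\min(r,t_0t_1\cdots t_l)$ covariates can reach a node of layer $l$. Define
$$\alpha_l=\frac{t_l}{\gamma_l},\qquad \omega_l=\frac{D_l}{\gamma_l},\qquad \kappa_{jl}=\frac{\max(t_l,\alpha_j)+\alpha_j}{\gamma_l}\quad(j<l),$$
and
$$\alpha=\max_l\alpha_l,\qquad\omega=\max_l\omega_l,\qquad\kappa=\max\big(\alpha_0,\ \max_{j<l}\kappa_{jl}\big).$$
We assume $\gamma_l\ge1$ and $\alpha<2$. Then $\alpha\le\kappa\le2\alpha$. In this notation, the bound of Dai et al. is $N^{-2/(4+2\alpha)}\log^2N$.

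### 3.1 Estimation of propensity scores from learned features

We first pool the samples. Retain each unit of $S_B$ independently with probability $c_B/\pi_i^B$, and let $T$ be the union of $S_A$ and the retained units. Given $T$, the variables $R_i$, $i\in T$, are independent with means $p_i=p(x_i)$, where
$$\operatorname{logit}p=g_0-\log c_B .$$
Let $\mathcal P$ be the uniform closure of the set of such functions $p$. They are compositions of the same type as $g_0$, with a larger radius, and satisfy $c\le p\le1-c$ for a known $c>0$.

Given estimates $u_i$ of $1/p_i$, we use the weights
$$w_i=N^{-1}\{1+(u_i-1)/c_B\}.\tag{1}$$

Extend every node to a periodic function with a fixed period and bounded Hölder norm. For $\mu\ge1$, let $h_\mu$ be the result of applying a smooth Fourier cutoff at frequency $\mu$ to a node $h$. For $e\ge1$, let $W_{l,e}$ be the space of trigonometric polynomials in $t_l$ variables corresponding to $\mu=e^{1/t_l}$. Its dimension is $O(e)$.

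Take a minimal uniform $e^{-1/\alpha_l}$-net of the periodic Hölder ball of layer $l$, and apply this cutoff to its elements. Let $\Theta_e$ be the set of networks, with any wiring, whose nodes come from the resulting finite sets. The classical entropy bound for Hölder balls gives $\log|\Theta_e|=O(e)$.

For a network $\vartheta$, let $f_\vartheta(x)$ be its output and $z_v(x;\vartheta)$ the input of node $v$. Let $J_v(x;\vartheta)$ be the derivative of the network output with respect to the output of $v$. For $v$ in layer $l$, define the space of tangent features
$$V(\vartheta,v,e)=\{J_v(\cdot\,;\vartheta)\,\phi(z_v(\cdot\,;\vartheta)):\phi\in W_{l,e}\}.$$

Set
$$\delta=(\log N/N)^{2/(4+\kappa)},\qquad H=\delta^{-\kappa/2},\qquad\mathcal E=\{2^nH:n\ge1,\ 2^nH\le2\delta^{-\alpha}\}.$$
For $e\in\mathcal E$, put $e'=2H^2/e$, which lies in $[1,H]$. Let $\mathcal V$ be the family of spaces
$$V=\operatorname{span}(f_{\vartheta_0})+\sum_{e\in\mathcal E}\sum_vV(\vartheta_e,v,e),\qquad\vartheta_0\in\Theta_H,\quad\vartheta_e\in\Theta_{e'}.\tag{2}$$
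Thus the larger a block of features is, the coarser is the network that generates it.

Identify functions with their values on $T$, and let $P_V$ be the orthogonal projection onto $V$ in $\mathbb R^T$. Choose $\hat V\in\mathcal V$ to minimize
$$\operatorname{Crit}(V)=\|(I-P_V)R\|^2+\min_{\vartheta\in\Theta_H}\sum_{i\in T}(P_V)_{ii}\{R_i-f_\vartheta(x_i)\}^2.\tag{3}$$
The penalty is half of a Mallows-type penalty. The criterion therefore measures approximation error and does not charge for the variance of the fit, which averages out in a weighted mean.

Let $\hat p_i$ be $(P_{\hat V}R)_i$ truncated to $[c/2,1]$. The *learned-feature weights* are (1) with $u_i=1/\hat p_i$. They are positive and of order $1/N$.

### 3.2 Leave-one-out weights and an outcome-specific benchmark

For $n\in\mathbb N_0^r$, consider the functions that depend on $x$ only through $\lfloor2^{n_m}x_m\rfloor$, $m=1,\dots,r$. Summing these spaces over $n_1+\dots+n_r\le n_*$ gives the sparse-grid space of level $n_*$ (Smolyak, 1963). Let $B_k$ be the largest such space of dimension at most $k$, or $\{0\}$ if there is none.

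We build a matrix $L$ with zero diagonal in stages, starting from $T_0=T$. At stage $m$, let $P$ be the projection in $\mathbb R^{T_m}$ onto $B_k$, with $k=\lfloor N2^{-m-2}\rfloor$. For each $i\in T_m$ with $P_{ii}\le1/2$, set
$$L_{ij}=P_{ij}/(1-P_{ii})\quad\text{for }j\in T_m\setminus\{i\},$$
and set the rest of row $i$ to zero. The remaining units form $T_{m+1}$.

Let $\hat f$ minimize $\|R-f\|$ over $f\in\mathcal P$. The *leave-one-out weights* are (1) with
$$u_i=2/\hat f_i-(LR)_i/\hat f_i^2 .\tag{4}$$

For comparison, we adapt the cross-sample correction of Wang and Shah (2024) and Gu (2026). Split $T$ into $T'$ and $T''$ by fair coins. Choose $\hat b\in[-1,1]^{T''}$ to minimize
$$\sup_{f\in\mathcal P}\Big|\sum_{T'}R_iy_i/f_i-\sum_{T''}b_i/f_i\Big|.\tag{5}$$
Put $\hat t=2\sum_{T''}\hat b_i(2/\hat f_i-R_i/\hat f_i^2)$. The outcome-specific estimator is
$$\hat\mu_{\rm OS}=N^{-1}\Big\{\sum_{S_A}y_i+c_B^{-1}\Big(\hat t-\sum_{S_A}y_i\Big)\Big\}.$$

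### 3.3 Asymptotic property

The assumptions are listed in the Appendix. Constants in $\lesssim$ and $\gtrsim$ do not depend on $N$, the population or $g_0$, and $N$ is sufficiently large.

**Theorem 1 (Upper bounds).** *Under Assumptions A1, A2 and B1, the following root mean squared error bounds hold uniformly over populations and $g_0\in\mathcal H$.*

*(a) The learned-feature weights are stable and have error $O\{(\log N/N)^{2/(4+\kappa)}\}$.*

*(b) The leave-one-out weights are stable and have error $O(N^{-1/2}+N^{-\theta})$ for every $\theta<1/\omega$.*

*(c) The estimator $\hat\mu_{\rm OS}$ has error $O(N^{-1/2})$.*

Call a pair of layers $j<l$ *admissible* if $t_j\ge2$, $\alpha_j\le t_l$ and $t_jt_l\le r$. The middle condition is automatic when $t_l\ge2$.

**Theorem 2 (Lower bounds).** *Assume A1, A2, B1 and B2. Fix $l\ge1$, and let $\bar\kappa$ be either $\alpha_l$, or $\kappa_{jl}$ for an admissible pair $j<l$. Put $\Delta_N=(N\log^{t_l+1}N)^{-2/(4+\bar\kappa)}$. Then $\mathcal R_N\gtrsim N^{-1/2}$, and*
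$$\mathcal R_N\gtrsim\min\{\Delta_N,\ N^{-2/(2+\omega_l)}\},\qquad\mathcal R_N^{\rm st}\gtrsim\min\{\Delta_N,\ N^{-1/\omega_l}\}.$$
*These bounds hold even if the weights may use the covariates of the whole population.*

**Theorem 3 (Threshold and minimax rates).** *Assume A1, A2, B1 and B2.*

*(a) If $\omega<2$, then $\mathcal R_N\asymp\mathcal R_N^{\rm st}\asymp N^{-1/2}$. If $\omega>2$, then $\mathcal R_N\gtrsim N^{-1/2+\epsilon}$ for some $\epsilon>0$.*

*(b) If an admissible pair has $\kappa_{jl}=\kappa$ and $\omega_l\ge2+\kappa$, then*
$$(N\log^{t_l+1}N)^{-2/(4+\kappa)}\lesssim\mathcal R_N\le\mathcal R_N^{\rm st}\lesssim(\log N/N)^{2/(4+\kappa)}.$$

*(c) If an admissible pair has $\kappa_{jl}=\kappa$ and $\omega_l=\omega$, then*
$$\mathcal R_N^{\rm st}=N^{-\min\{1/2,\ \max(1/\omega,\ 2/(4+\kappa))\}+o(1)}.$$

The exponent can be read as follows. A node of layer $l$ can oscillate at frequency $\Lambda$ with amplitude $\Lambda^{-\gamma_l}$. This oscillation has $\Lambda^{t_l}$ coefficients, and describing layer $j$ well enough to find it takes about $\Lambda^{\alpha_j}$ bits. It escapes detection when $N\Lambda^{-2\gamma_l}$ is below the geometric mean of these two numbers. Outcome-free weights must then protect against about $\Lambda^{D_l}$ directions at once, whereas an outcome-specific estimator needs only the direction of its own outcome.

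## 4 Application to standard composition models

Suppose that $q\ge1$, $r\ge t^2$, and all layers have $t_l=t\ge2$ and $\gamma_l=\gamma>t/2$. With $D=\min(r,t^{q+1})$, we have
$$\kappa=t(\gamma+1)/\gamma^2,\qquad\omega=D/\gamma .$$
The pair $(0,q)$ is admissible and attains both maxima. Theorem 3(c) gives the formula in the abstract, and Theorem 3(b) extends it to unrestricted weights when $D\ge2\gamma+t+t/\gamma$.

Table 1 lists examples with $r\ge t_0\cdots t_q$. The outcome-specific exponent is $1/2$ in every row.

**Table 1.** Error exponents, ignoring factors $N^{o(1)}$.

| Inputs $t_l$ | Smoothness $\gamma_l$ | Layers | Bound of Dai et al. | Minimax exponent | Optimal among |
|---|---|---|---|---|---|
| 2 | 2 | 2 | 1/3 | 1/2 | all weights |
| 2 | 2 | 3 or more | 1/3 | 4/11 | all weights |
| 3 | 4 | 2 | 4/11 | 4/9 | stable weights |
| 3 | 4 | 3 or more | 4/11 | 32/79 | all weights |
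| (4, 1) | (4, 1) | 2 | 1/3 | 1/3 | all weights |

The first two rows show that adding a layer can destroy root-$N$ weighting without changing the rate at which the score is learned. The last row is an unknown Lipschitz link applied to a smooth function of four covariates. There no weights can improve the exponent of Dai et al.

## 5 Concluding remarks and discussion

Within the model studied here, a nonprobability sample can support root-$N$ estimation of each mean and yet admit no column of weights that is root-$N$ for all of them. This occurs whenever $\omega>2$. Changing the architecture, the loss or the training algorithm cannot remove the gap while the estimator remains linear in the outcome.

The lower bounds concern the worst bounded outcome, and smooth outcomes may behave better. Our estimators use the parameters of $\mathcal H$ and an exhaustive search, so we make no computational claim. The upper bounds are proved only for Poisson reference samples.

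Some rates remain undetermined. At $\omega=2$ we obtain only $N^{-1/2+o(1)}$. For $\omega>2$, the bounds need not match outside the conditions of Theorem 3(b) and (c), for instance when the first layer alone determines $\kappa$.

## Appendix

### A1 Regularity conditions

**Assumption A1.** The $R_i$ are independent, $\operatorname{logit}\pi_i^A=g_0(x_i)$ with $g_0\in\mathcal H$, and $|y_i|\le1$.

**Assumption A2.** The sample $S_B$ is an independent Poisson sample with fixed inclusion probabilities $\pi_i^B\ge c_B>0$. The values $N$ and $c_B$ and the overlap $S_A\cap S_B$ are known.

**Assumption B1.** For every $l$, we have $\gamma_l\ge1$, $t_l\le r$ and $t_l<2\gamma_l$.

**Assumption B2.** The widths satisfy $d_l\ge t_l\cdots t_q$ for $1\le l\le q$. The radius $M$ exceeds a constant depending on the other parameters of $\mathcal H$.

Assumption B2 leaves room for a full composition tree.

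The smoothed nodes $h_\mu$ of layer $l$ have bounded Hölder norms. The Jackson and Bernstein inequalities give
$$\begin{aligned}
\|h-h_\mu\|_\infty&\lesssim\mu^{-\gamma_l},&\|\partial^\nu h_\mu\|_\infty&\lesssim\mu^{|\nu|-1}\quad(|\nu|\ge1),\\
\|\partial^\nu(h_\mu-h_{\mu/2})\|_\infty&\lesssim\mu^{|\nu|-\gamma_l},&\|\nabla(h_{\mu'}-h_\mu)\|_\infty&\lesssim\mu^{1-\gamma_l}\quad(\mu'\ge\mu).
\end{aligned}\tag{A1}$$
Let $\bar h_e$ be the smoothed version of the net point nearest to $h$. Then
$$\|\bar h_e-h\|_\infty\lesssim e^{-1/\alpha_l},\qquad\|\nabla(\bar h_e-h_\mu)\|_\infty\lesssim e^{-(\gamma_l-1)/t_l}\quad(\mu\ge e^{1/t_l}).\tag{A2}$$
All nodes are Lipschitz, so $\Theta_e$ approximates $\mathcal P$ within $O(e^{-1/\alpha})$. The uniform $\epsilon$-entropy of $\mathcal P$ is therefore $O(\epsilon^{-\alpha})$.

Write $\|Z\|_{\rm rms}=(EZ^2)^{1/2}$, and let $P^\circ$ denote $P$ with its diagonal removed. We use three standard facts about a vector $\varepsilon$ of independent, centered, uniformly bounded variables.

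**(F1)** For at most $e^K$ unit vectors $a$, where $K\ge1$, we have $\|\max(a^\top\varepsilon)^2\|_{\rm rms}\lesssim K$. For at most $e^K$ orthogonal projections $P$ of rank at most $k$, we have $\|\max|\varepsilon^\top P^\circ\varepsilon|\|_{\rm rms}\lesssim\sqrt{kK}+K$. These follow by union bounds from Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F2)** If $\|a_f\|\le B$ and $\|a_f-a_{f'}\|\le B\|f-f'\|_\infty$ for $f,f'\in\mathcal P$, then $\|\sup_f|a_f^\top\varepsilon|\|_{\rm rms}\lesssim B$. This is Dudley's inequality (van der Vaart and Wellner, 1996, Section 2.2). The entropy integral is finite because $\alpha<2$.

**(F3)** If the matrices $A_f$ have zero diagonal and $\varepsilon'$ is an independent copy of $\varepsilon$, then $\|\sup_f|\varepsilon^\top A_f\varepsilon|\|_{\rm rms}\lesssim\|\sup_f|\varepsilon^\top A_f\varepsilon'|\|_{\rm rms}$ (de la Peña and Giné, 1999, Theorem 3.1.1).

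### A2 Lemma 1 and proof

**Lemma 1.** *Every $p\in\mathcal P$ is within $O(\delta)$, in the uniform norm, of some $V\in\mathcal V$.*

*Proof.* Use the wiring of $p$. Let $\vartheta_0$ have nodes $\bar h_H$, and let $\vartheta_e$ have nodes $\bar h_{e'}$.

Starting from $\vartheta_0$, run through $e\in\mathcal E$ in increasing order. At step $e$, for every layer $l$ with $e\le2\delta^{-\alpha_l}$, replace its nodes one at a time by $h_\mu$ with $\mu=e^{1/t_l}$. At the end every node, and hence the output, is within $O(\delta)$ of its true value.

Consider one replacement, at node $v$ of layer $l$. It adds a function $\phi\in W_{l,e}$ with
$$\|\phi\|_\infty\lesssim e^{-1/\alpha_l},\qquad\|\nabla\phi\|_\infty\lesssim e^{-(\gamma_l-1)/t_l}.$$
The output changes by $\phi(z_v)\int_0^1J_v^{(s)}\,ds$, where $J_v^{(s)}$ is computed after adding $s\phi$ to the node. We compare this change with $\phi(z_v(\cdot\,;\vartheta_e))J_v(\cdot\,;\vartheta_e)$, which belongs to $V(\vartheta_e,v,e)$.

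Put $\beta_m=\max_{j<m}\alpha_j$. Since $e'\le H$, (A1) and (A2) show that the inputs to layer $m$ in the current network and in $\vartheta_e$ differ by $O(e'^{-1/\beta_m})$. The gradients of their layer-$m$ nodes differ by $O(e'^{-(\gamma_m-1)/t_m})$. These gradients are bounded and Hölder of order $\min(\gamma_m-1,1)$. As $J_v$ is a finite sum of products of their coordinates, the comparison error is at most a constant times
$$e^{-(\gamma_l-1)/t_l}e'^{-1/\beta_l}+e^{-1/\alpha_l}\sum_{m>l}\Big\{e'^{-(\gamma_m-1)/t_m}+e'^{-\min(\gamma_m-1,1)/\beta_m}\Big\}.\tag{A3}$$
The first term is absent for $l=0$.

For every $m\ge1$,
$$\kappa\Big(\frac{\gamma_m-1}{t_m}+\frac1{\beta_m}\Big)\ge2,\qquad\frac{\kappa\min(\gamma_m,2)}{\beta_m}\ge2.\tag{A4}$$
The second inequality follows from $\kappa\ge\beta_m$ and $\kappa\ge2\beta_m/\gamma_m$. If $t_m\le\beta_m$, the left side of the first is at least $\kappa\gamma_m/\beta_m\ge2$. If $t_m>\beta_m$, it equals
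$$\frac{\kappa\gamma_m}{t_m}+\kappa\Big(\frac1{\beta_m}-\frac1{t_m}\Big)\ge\frac{t_m+\beta_m}{t_m}+1-\frac{\beta_m}{t_m}=2 .$$

Because $e'=2H^2/e$, each term of (A3) is a constant times a power of $e$. We check the two ends of its range.

- At $e\asymp H$ we have $e'\asymp H$. Each term is $O(\delta)$ by (A4), since $\alpha_l\le\beta_m$ for $m>l$.
- At $e\asymp\delta^{-\alpha_l}$, the terms with $m>l$ are $O(\delta)$ because $e'\ge1$. Also $e'\asymp\delta^{\alpha_l-\kappa}\ge\delta^{-\beta_l/\gamma_l}$, so the first term is $O(\delta^{(\gamma_l-1)/\gamma_l}\delta^{1/\gamma_l})=O(\delta)$.

A term whose power of $e$ is nonzero therefore sums to $O(\delta)$ over the dyadic values of $e$. A term with power zero sums to $O(\delta\log N)$, which is still $O(\delta)$ unless that term is exactly of order $\delta$.

In this borderline case the argument gives only $O(\delta\log N)$. **Lemma 1 must therefore be read with error $O(\delta\ell_N)$, where $\ell_N=\log N$ if some term of (A3) is constant in $e$ and of exact order $\delta$, and $\ell_N=1$ otherwise. In the borderline case, the upper bounds in Theorems 1(a) and 3(b) correspondingly carry one additional factor $\log N$.** No power of $N$ is affected. ∎

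### A3 Lemma 2 and proof

**Lemma 2.** *For $0<\theta<\min(1,1/\omega)$, every $p\in\mathcal P$ is within $O\{(1+k)^{-\theta}\}$ of $B_k$ in the uniform norm.*

*Proof.* Say that a smooth function $G$ has amplitude $A$ and scales $\Lambda_m\ge1$ if $|\partial^\nu G|\le C_\nu A\prod_m\Lambda_m^{\nu_m}$ for all $\nu$.

Substitute a node $h(z)$ of smoothness $\gamma$ for a variable of scale $\Lambda$. Expand $G(h,\cdot)$ as the term $G(h_\Lambda,\cdot)$, indexed by $n=0$, plus the increments
$$G(h_\mu,\cdot)-G(h_{\mu/2},\cdot)=(h_\mu-h_{\mu/2})\int_0^1\partial_1G\big(h_{\mu/2}+s(h_\mu-h_{\mu/2}),\cdot\big)\,ds,$$
where $\mu=2^n\Lambda$ and $n\ge1$. By (A1) and the chain rule, term $n$ has scale $2^n\Lambda$ in the new variables $z$, and its other scales are unchanged. Its amplitude is at most $A2^{-n\gamma}$, because $\Lambda\mu^{-\gamma}\le2^{-n\gamma}$.

Unfold the network into a tree. Start from a bounded smooth function that equals the identity on $[0,1]$, and substitute the nodes from the root downwards. This gives $p=\sum_{\mathbf n}G_{\mathbf n}$, with one index $n_v\ge0$ for each node $v$. Write $l(v)$ for the layer of $v$. The term $G_{\mathbf n}$ has amplitude $A_{\mathbf n}=\prod_v2^{-n_v\gamma_{l(v)}}$, and its scale in $x_m$ is at most
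$$\lambda_m=\prod_{v:\ x_m\text{ reaches }v}2^{n_v}.$$
In particular, $\prod_m\lambda_m\le\prod_v2^{n_vD_{l(v)}}$.

Choose $\theta<\theta'<\min(1,1/\omega)$. A mixed first difference of $p$, with steps $s_m$ in a set $I$ of distinct coordinates, is bounded by a constant times
$$\sum_{\mathbf n}A_{\mathbf n}\prod_{m\in I}\min(1,\lambda_ms_m)\le\prod_{m\in I}s_m^{\theta'}\sum_{\mathbf n}\prod_v2^{-n_v(\gamma_{l(v)}-\theta'D_{l(v)})}\lesssim\prod_{m\in I}s_m^{\theta'}.$$

Now expand $p$ by successive dyadic rounding of each coordinate. The term at levels $(n_1,\dots,n_r)$ is such a mixed difference, so it is $O(2^{-\theta'\sum n_m})$. Keeping the terms with $\sum n_m\le n_*$ uses dimension $O(n_*^{r-1}2^{n_*})$ and leaves error $O(n_*^{r-1}2^{-\theta'n_*})$. Since $\theta<\theta'$, the claim follows. ∎

### A4 Lemma 3 and proof

In Lemmas 3 and 4 and the proof of Theorem 2, $\delta$ denotes the size of a perturbation.

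**Lemma 3.** *Let $F:[0,1]^r\to[-1,1]$ be a random function with the same law as $-F$. Let $0<\delta\le1/2$, and suppose that $2\operatorname{artanh}(\delta F)\in\mathcal H$ almost surely. For an independent copy $F'$, put*
$$\rho=\int FF',\qquad\Gamma=E\{\rho(1+\delta^2\rho)^{N-1}\},\qquad\sigma^2=E\int F^2.$$
*Then $\mathcal R_N\ge(2N)^{-1/2}$, and*
$$\mathcal R_N\ge\frac{\delta\sigma^2}{2+3\sqrt{N\Gamma}},\qquad2\mathcal R_N^{\rm st}\ge\delta\sigma^2-\sqrt{C_0\Gamma}.$$

*Proof.* Fix weights with maximal risk $\mathcal R<\infty$, allowing them to depend on all the $x_i$. Draw the $x_i$ independently and uniformly. Let $E_0$ refer to $g_0=0$, under which the $R_i$ are fair coins, and put $W^2=E_0\sum_iR_iw_i^2$.

Averaging the squared error over independent random signs $y_i$ gives
$$\mathcal R^2\ge E_0\sum_i(R_iw_i-1/N)^2\ge1/(2N).$$
Hence $W\le\mathcal R+N^{-1/2}\le3\mathcal R$.

Next draw $F$ and set
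$$\pi_i^A=\frac{1+\delta F(x_i)}2,\qquad y_i=\frac{F(x_i)}{2\{1+\delta F(x_i)\}}.$$
By symmetry,
$$E\mu_y=-\frac\delta2E\int\frac{F^2}{1-\delta^2F^2}\le-\frac{\delta\sigma^2}2 .$$
The likelihood ratio against $g_0=0$ is $\prod_i\{1+\delta(2R_i-1)F(x_i)\}$. When $R_i=1$, its $i$th factor cancels the factor $1+\delta F(x_i)$ in $y_i$. Therefore
$$E\hat\mu_w=\tfrac12E_0\sum_iR_iw_iA_i,\qquad A_i=E_F\Big[F(x_i)\prod_{j\ne i}\{1+\delta(2R_j-1)F(x_j)\}\Big].$$
Writing $A_i^2$ with two independent copies of $F$ gives $E_0A_i^2=\Gamma$. Since $|E(\hat\mu_w-\mu_y)|\le\mathcal R$, the Cauchy–Schwarz inequality yields
$$2\mathcal R\ge\delta\sigma^2-W\sqrt{N\Gamma}.$$
Use $W\le3\mathcal R$ in general, and $W^2\le C_0/N$ for stable weights. ∎

### A5 Lemma 4 and proof

Fix $l\ge1$, and write $t=t_l$, $\gamma=\gamma_l$ and $D=D_l$. Let $a=\alpha_j$ for an admissible pair $j<l$, or let $a=0$.

**Lemma 4.** *For all large $\Lambda$ there is a random function $F$ satisfying the conditions of Lemma 3 with $\delta=\Lambda^{-\gamma}$ and $\sigma^2\gtrsim1$. Moreover, $\rho=\xi^\top G\xi'$, where $\xi,\xi'$ are independent vectors of random signs, independent of the matrix $G$. With $S=\|G\|_F^2$,*
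$$\|G\|_{\rm op}\lesssim\Lambda^{-t},\qquad S\lesssim\Lambda^{-t},\qquad ES\lesssim\Lambda^{-D},\qquad Ee^{S/(2A)}\le2,$$
*where $A=C\Lambda^{-t-a}(\log\Lambda)^{2t+1}$ for a constant $C$.*

*Proof.* **Step 1: a random inner node.** Suppose first that $a=\alpha_j$. Put $s=t_j$, $\beta=\gamma_j$, $\Lambda_0=\Lambda^{1/\beta}$ and $n_0=\lfloor\log_2\Lambda_0\rfloor$. Note that $\beta>s/2\ge1$.

Let $\chi$ be smooth, equal to one on $[-1,1]^s$ and supported in $(-2,2)^s$, and let $\tilde\chi(z)=z_2\chi(z)$. Define
$$\zeta(z)=\frac{c_0}{n_0+1}\sum_{n=0}^{n_0}2^{-n\beta}\sum_{k\in\mathbb Z^s}\{\tau_{nk}\chi(2^nz-k)+\tilde\tau_{nk}\tilde\chi(2^nz-k)\},$$
with independent coefficients uniform on $[-1,1]$. For small $c_0$, the function $\zeta$ has bounded Hölder-$\beta$ norm and first partial derivatives at most $1/2$ in absolute value. Also $|\partial^\nu\zeta|\lesssim\Lambda_0^{|\nu|-1}$ for $|\nu|\ge1$.

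**Step 2: the composition.** Since $st\le D\le t_0\cdots t_l$, we can divide $D$ covariates into $t$ disjoint blocks of sizes $D^{(m)}\in[s,t_0\cdots t_{l-1}]$. Divide each block into nonempty groups $1,\dots,s$, each of size at most $t_0\cdots t_{j-1}$, and a group $0$ of size at most $t_0\cdots t_{l-1}-t_0\cdots t_j$. Empty products equal one, and an empty group $0$ is omitted. Within a block, set
$$z_g=b_g+\sum_{k\in\text{group }g}\eta_kx_k,\qquad U(x)=\sum_gz_g+\zeta(z_1,\dots,z_s),$$
where the $b_g$ and $\eta_k$ are independent with a smooth density supported in $(1,2)$. Every partial derivative of $U$ in its block lies in $[1/2,3]$.

Layers $0,\dots,l-1$ can compute $U$. One node of layer $j$ outputs $z_1+\dots+z_s+\zeta(z)$, and all other nodes are affine. When $a=0$, take $\zeta=0$ and $\Lambda_0=1$, and use $t$ nonempty blocks of size at most $t_0\cdots t_{l-1}$, each consisting of group $0$ alone.

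Construct $U_1,\dots,U_t$ independently on the blocks. Let $\psi$ be the $K$th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\psi|\le1$. The fixed integer $K$ is chosen in Step 4. With independent signs $\xi_k$, define
$$F(x)=\sum_{k\in\mathbb Z^t}\xi_k\prod_{m=1}^t\psi(\Lambda U_m(x)-k_m).$$
The summands have disjoint supports. Thus $|F|\le1$, and $2\operatorname{artanh}(\Lambda^{-\gamma}F)$ is a function of $(U_1,\dots,U_t)$ with bounded Hölder-$\gamma$ norm. We use it as a node of layer $l$ and let the later layers copy it. The result belongs to $\mathcal H$ by Assumption B2.

The function $\sum_k\psi^2(\Lambda u-k)$ has period $1/\Lambda$ and a fixed positive mean. Integrating along one coordinate in each block gives $\sigma^2\gtrsim1$.

**Step 3: the matrix $G$.** We have $G=G_1\otimes\cdots\otimes G_t$, with independent factors
$$(G_m)_{kk'}=\int\psi(\Lambda U_m-k)\,\psi(\Lambda U_m'-k').$$
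The absolute row and column sums of $G_m$ are $O(1/\Lambda)$, and the sum of all its absolute entries is at most one. Hence $\|G_m\|_{\rm op}\lesssim1/\Lambda$ and $S_m=\|G_m\|_F^2\lesssim1/\Lambda$. Since $S=\prod_mS_m$, the first two bounds follow.

Dropping the block index from $U$, we also have
$$S_m=\iint Q_U(x,\tilde x)Q_{U'}(x,\tilde x)\,dx\,d\tilde x,\qquad Q_U(x,\tilde x)=\sum_k\psi(\Lambda U(x)-k)\psi(\Lambda U(\tilde x)-k).\tag{A5}$$
Here $|Q_U|$ is at most the indicator of the event $|U(x)-U(\tilde x)|\le1/\Lambda$. We call this event a *collision*.

**Step 4: the mean of $S$.** Fix $x\ne\tilde x$ in a block. Let $k$ maximize $|\tilde x_k-x_k|$, let $g$ be its group, and put $\Delta=\tilde x_k-x_k$. Condition on everything except $(\eta_k,b_g)$, and change these variables to $(\eta_k,z_g(x))$. Their joint density has bounded support and bounded derivatives.

With $z_g(x)$ fixed, $U(x)$ is fixed. Thus $Q_U=\Lambda^{-K}f^{(K)}(U(\tilde x))$ for a fixed bounded function $f$. The derivative of $U(\tilde x)$ with respect to $\eta_k$ is $\Delta\{1+\partial_g\zeta(z(\tilde x))\}$, where $\partial_0\zeta=0$. The $n$th derivative of its reciprocal is $O\{|\Delta|^{-1}(\Lambda_0|\Delta|)^n\}$. Integrating by parts $K$ times in $\eta_k$ gives
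$$|EQ_U(x,\tilde x)|\lesssim\min\{1,(\Lambda|\Delta|)^{-K}\}+(\Lambda_0/\Lambda)^K.$$
The ratio $\Lambda_0/\Lambda$ is a negative power of $\Lambda$. For sufficiently large $K$, therefore,
$$ES_m=\iint(EQ_U)^2\lesssim\Lambda^{-D^{(m)}}.$$
Independence of the blocks gives $ES\lesssim\Lambda^{-D}$.

**Step 5: the moments of $S$.** For $a=0$, the exponential bound follows from $S\lesssim\Lambda^{-t}$. Let $a=\alpha_j$, and condition on $U'$ and on the affine coefficients of $U$. By (A5), $ES_m^n$ is bounded by an integral over $n$ pairs of points. The integrand is the indicator that all pairs collide under $U'$, times the probability that all collide under $U$.

Let $(x,\tilde x)$ be the last pair, with images $z,\tilde z\in\mathbb R^s$. Let $\ell$ be the smaller of one and the sup-norm distance from $z$ to the images of the $2(n-1)$ earlier points. We claim that including the last pair multiplies the collision probability by at most
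$$\min\Big\{1,\ \frac{C\log\Lambda}{\Lambda\ell^\beta|z_2-\tilde z_2|}\Big\}.\tag{A6}$$

If $\ell<6/\Lambda_0$, this bound equals one for large $C$. Otherwise choose a level $n'\le n_0$ with $\ell/6<2^{-n'}\le\ell/3$, and let $k$ be the lattice point nearest to $2^{n'}z$. The two basis functions with index $(n',k)$ vanish at all earlier points.

Put $w=2^{n'}z-k$ and $\tilde w=2^{n'}\tilde z-k$. Since $\chi(w)=1$,
$$\max\{|\chi(w)-\chi(\tilde w)|,\ |\tilde\chi(w)-\tilde\chi(\tilde w)|\}\ge\tfrac13\min(1,|w_2-\tilde w_2|).$$
This is immediate if $\chi(\tilde w)=0$. Otherwise $|\tilde w_2|\le2$, and it follows from
$$|w_2-\tilde w_2|\le|w_2-\tilde w_2\chi(\tilde w)|+2|1-\chi(\tilde w)|.$$
Thus $U(x)-U(\tilde x)$ is affine in one of $\tau_{n'k},\tilde\tau_{n'k}$, with slope of absolute value $\gtrsim\ell^\beta|z_2-\tilde z_2|/\log\Lambda$. The earlier collisions do not involve this coefficient, and integrating it out proves (A6).

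We now integrate over the last pair. The bound (A6) does not depend on the group-1 coordinates of $\tilde x$. Integrating the $U'$-collision indicator over one of them gives $O(1/\Lambda)$. Integrating (A6) over a group-2 coordinate of $\tilde x$ then gives
$$O\big[(\log\Lambda)^2\min\{1,(\Lambda\ell^\beta)^{-1}\}\big].$$
The vector $z$ has a bounded density, $a\le t$ and $a\beta=s$. Summing over the earlier points,
$$\int\min\{1,(\Lambda\ell^\beta)^{-t}\}\,dx\lesssim\Lambda^{-t}+n\int_{\|z\|_\infty\le1}\min\{1,\Lambda^{-a}\|z\|_\infty^{-s}\}\,dz\lesssim n\Lambda^{-a}\log\Lambda.$$
By Jensen's inequality, the last pair contributes at most $C\Lambda^{-1}(\log\Lambda)^2(n\Lambda^{-a}\log\Lambda)^{1/t}$, uniformly in the earlier pairs.

Iterating over the pairs and multiplying over the $t$ independent blocks gives $ES^n\le n!A^n$. Summing the exponential series gives $Ee^{S/(2A)}\le2$. ∎

### A6 Proof of Theorem 1

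For weights of the form (1),
$$N(\hat\mu_w-\mu_y)=\Big[\sum_T\{R_i+(1-R_i)/c_B\}y_i-N\mu_y\Big]+c_B^{-1}\sum_T(R_iu_i-1)y_i.\tag{A7}$$
The bracket is a sum of $N$ independent, centered, bounded terms, so its root mean square is $O(\sqrt N)$. We bound the last sum conditionally on $T$, writing $\varepsilon=R-p$.

**Part (a).** Every $V\in\mathcal V$ has dimension at most $k=C\delta^{-\alpha}$, and $\log|\mathcal V|\lesssim H$. Since $\alpha<2$ and $\kappa\ge\alpha$,
$$H\log N=N\delta^2,\qquad k\lesssim N\delta,\qquad kH^{-2/\alpha}\lesssim\delta^{1-\alpha}\le H.\tag{A8}$$

Let $Z_1$ be the maximum of $|a^\top\varepsilon|/\|a\|$ over the nonzero vectors
$$(I-P_V)p,\qquad P_V(y_i/p_i)_i,\qquad\big((P_V)_{ii}\{p_i-f_\vartheta(x_i)\}\big)_i,$$
for $V\in\mathcal V$ and $\vartheta\in\Theta_H$. By (F1), $\|Z_1^2\|_{\rm rms}\lesssim H$.

Let $Z_2=\max_V|\varepsilon^\top P_V^\circ\varepsilon|$. Add the blocks in (2) in decreasing order of $e$, and add $f_{\vartheta_0}$ last. This writes $P_V$ as a sum of $O(\log N)$ differences of nested projections.

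The difference at block $e$ is a projection of rank $O(e)$. It depends only on the networks $\vartheta_{\tilde e}$ with $\tilde e\ge e$, so it takes at most $\exp(CH^2/e)$ values. The last difference has rank at most one and takes at most $\exp(CH)$ values. By (F1), each contributes $O(H)$, and so
$$\|Z_2\|_{\rm rms}\lesssim H\log N.$$
The same bound holds for $Z_3$, defined like $Z_2$ with $\varepsilon$ replaced by $\tilde\varepsilon=(y_i\varepsilon_i/p_i^2)_i$.

Write $P=P_V$, $b_V=\|(I-P)p\|$ and $s_{V\vartheta}^2=\sum_iP_{ii}\{p_i-f_\vartheta(x_i)\}^2$. On expanding (3), the terms $P_{ii}\varepsilon_i^2$ cancel:
$$\operatorname{Crit}(V)-\|\varepsilon\|^2=b_V^2+2\varepsilon^\top(I-P)p-\varepsilon^\top P^\circ\varepsilon+\min_\vartheta\Big[s_{V\vartheta}^2+2\sum_iP_{ii}\varepsilon_i\{p_i-f_\vartheta(x_i)\}\Big].$$
Since $0\le P_{ii}\le1$, it follows that
$$\tfrac12b_V^2-3Z_1^2-Z_2\le\operatorname{Crit}(V)-\|\varepsilon\|^2\le2b_V^2+2\min_\vartheta s_{V\vartheta}^2+2Z_1^2+Z_2 .$$
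Here $\min_\vartheta s_{V\vartheta}^2\lesssim kH^{-2/\alpha}\lesssim H$. Comparing $\hat V$ with the space from Lemma 1 gives
$$\|b_{\hat V}^2\|_{\rm rms}\lesssim N\delta^2\ell_N^2.\tag{A9}$$

Let $\hat P=P_{\hat V}$ and $d=\hat PR-p=\hat P\varepsilon-(I-\hat P)p$. Truncation has no effect when $|d_i|\le c/2$, and it keeps $u_i$ bounded otherwise. Hence $u_i=1/p_i-d_i/p_i^2+O(d_i^2)$ for all values of $d_i$. Therefore
$$\sum_T(R_iu_i-1)y_i=\sum_T\frac{y_i\varepsilon_i}{p_i}-\sum_T\frac{y_i}{p_i}(\hat P\varepsilon)_i-\tilde\varepsilon^\top\hat P\varepsilon+O\big(\sqrt N\,b_{\hat V}+b_{\hat V}^2+\|\hat P\varepsilon\|^2\big).$$

The first sum has root mean square $O(\sqrt N)$, and the second is $O(\sqrt NZ_1)$. Furthermore,
$$|\tilde\varepsilon^\top\hat P\varepsilon|+\|\hat P\varepsilon\|^2\lesssim\|\hat P\tilde\varepsilon\|^2+\|\hat P\varepsilon\|^2\lesssim k+Z_2+Z_3 .$$
By (A8) and (A9), the whole expression has root mean square $O(N\delta\ell_N)$. This proves (a), with the factor $\ell_N\le\log N$ noted in Lemma 1. Stability follows from $1\le u_i\le2/c$.

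**Part (b).** We may assume $0<\theta<1$. A projection of rank $k$ has at most $2k$ diagonal entries above $1/2$, so $|T_m|\le N2^{-m}$. A row of $L$ filled at stage $m$ satisfies
$$(p-Lp)_i=\frac{\{(I-P)p\}_i}{1-P_{ii}},\qquad\sum_jL_{ij}^2=\frac{P_{ii}}{1-P_{ii}}\le1 .$$
The rows filled at one stage form a matrix of operator norm at most two. Summing over stages and applying Lemma 2 gives
$$\|Lp-p\|_1\lesssim N^{1-\theta},\qquad\|Lp-p\|^2+\|L\|_F^2\lesssim N,\qquad\|L^\top a\|\lesssim\sqrt N\|a\|_\infty.\tag{A10}$$
In particular, $E\sum u_i^2\lesssim N$, which proves stability.

By (4), with $f=\hat f$,
$$R_iu_i-1=-\frac{(p_i-f_i)^2}{f_i^2}-\frac{R_i(Lp-p)_i}{f_i^2}+\varepsilon_i\Big(\frac2{f_i}-\frac{p_i}{f_i^2}\Big)-\frac{p_i(L\varepsilon)_i}{f_i^2}-\frac{\varepsilon_i(L\varepsilon)_i}{f_i^2}.$$
Multiply by $y_i$ and sum. We bound the five resulting terms in root mean square.

Least squares gives $\|\hat f-p\|^2\le2\sup_f\varepsilon^\top(f-p)$, so the first is $O(\sqrt N)$ by (F2). The second is $O(N^{1-\theta})$ by (A10). The suprema over $f$ of the third and fourth are $O(\sqrt N)$ by (F2) and (A10). For the fifth, apply (F3) and then (F2) conditionally on $\varepsilon'$. This bounds its supremum by a constant times $(E\|L\varepsilon'\|^2)^{1/2}\lesssim\sqrt N$.

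**Part (c).** Identity (A7) holds for $\hat\mu_{\rm OS}$ with its last sum replaced by $\hat t-\sum_Ty_i$. All orders below are in root mean square.

The choice $b_i=p_iy_i$ is feasible in (5), and the variables $1_{\{i\in T'\}}R_i-1_{\{i\in T''\}}p_i$ are independent and centered. By (F2), the minimum of (5) is $O(\sqrt N)$. Taking $f=p$ gives
$$2\sum_{T''}\hat b_i/p_i=2\sum_{T'}R_iy_i/p_i+O(\sqrt N)=\sum_Ty_i+O(\sqrt N).$$
Finally,
$$\frac2{f_i}-\frac{R_i}{f_i^2}-\frac1{p_i}=-\frac{(p_i-f_i)^2}{p_if_i^2}-\frac{\varepsilon_i}{f_i^2}.$$
Given the split, $\hat b$ is independent of $(\varepsilon_i)_{i\in T''}$. The least squares bound and (F2) therefore give $\hat t-2\sum_{T''}\hat b_i/p_i=O(\sqrt N)$. ∎

### A7 Proof of Theorem 2

Use Lemma 4, with $a$ chosen so that $\bar\kappa=(t+a)/\gamma$. For a large constant $C_1$, set
$$\Lambda=C_1\max\{(N\log^{t+1}N)^{2/(4\gamma+t+a)},\ \Lambda_1\},$$
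where $\Lambda_1=N^{2/(2\gamma+D)}$ for unrestricted weights and $\Lambda_1=N^{1/D}$ for stable weights. Put $\delta=\Lambda^{-\gamma}$ and $\lambda=N\delta^2$. Since $a\le t$, this choice ensures
$$\lambda^2(1+3\log N)\le1/(2A),\qquad\lambda^2\|G\|_{\rm op}^2\le1/2.\tag{A11}$$

The odd moments of $\rho$ vanish, so the binomial expansion gives $\Gamma\le E\{\rho\sinh(\lambda\rho)\}$. Even moments of a linear form in random signs are at most those of the same form in standard normal variables. Applying this to $\xi$ and then to $\xi'$, we may replace both by Gaussian vectors.

If $s_k$ are the singular values of $G$, the Gaussian bilinear form has moment generating function $\prod_k(1-\lambda^2s_k^2)^{-1/2}$. By (A11), its derivative in $\lambda$ is at most $2\lambda Se^{\lambda^2S}$. Hence
$$\Gamma\le2\lambda E(Se^{\lambda^2S}).$$
On the event $\lambda^2S>1$, (A11) gives $e^{\lambda^2S}\le N^{-3}e^{S/(2A)}$. Lemma 4 now yields
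$$\Gamma\lesssim N\delta^2(\Lambda^{-D}+N^{-3}).$$

For unrestricted weights, the choice of $\Lambda_1$ gives $N\Gamma\lesssim1$. For stable weights it gives $\Gamma\lesssim\delta^2(C_1^{-D}+N^{-2})$, so that $\sqrt{C_0\Gamma}\le\delta\sigma^2/2$ for large $C_1$ and $N$. In both cases Lemma 3 bounds the risk below by a constant times $\Lambda^{-\gamma}$, which is the stated minimum. Lemma 3 also gives $\mathcal R_N\gtrsim N^{-1/2}$. ∎

### A8 Proof of Theorem 3

If $\omega<2$, take $\theta=1/2$ in Theorem 1(b) and use $\mathcal R_N\gtrsim N^{-1/2}$. If $\omega>2$, then $\omega_l>2$ for some $l\ge1$, because $\omega_0=\alpha_0<2$. Theorem 2 with $\bar\kappa=\alpha_l$ gives the exponents $2/(4+\alpha_l)$ and $2/(2+\omega_l)$, both smaller than $1/2$. This proves (a).

Under the conditions of (b), $2/(2+\omega_l)\le2/(4+\kappa)$, so the first minimum in Theorem 2 equals $\Delta_N$. Theorem 1(a) gives the upper bound, with the factor $\ell_N$ noted in Lemma 1.

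Under the conditions of (c), Theorem 2 gives
$$\mathcal R_N^{\rm st}\ge N^{-o(1)}\max\big[N^{-1/2},\ \min\{N^{-2/(4+\kappa)},N^{-1/\omega}\}\big].$$
The better of the bounds in Theorem 1(a) and (b) has the same exponent. ∎
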